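\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cV{\mathcal V}
\newcommand\bbr{\mathbb R}
\newcommand\bbn{\mathbb N}
\newcommand\bbf{\mathbb F}
\newcommand\bbg{\mathbb G}
\newcommand\bbh{\mathbb H}
\newcommand\E{\mathbf E}
\newcommand\1{\mathbf 1}
\newcommand\Var{\operatorname{Var}}
\newcommand\Opt{\mathrm{Opt}}
\newcommand\Pred{\mathrm{Pred}}
\newcommand\wh{\widehat}

\title{Behavioral singular stochastic control\\ under pointwise semicontinuity}
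\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an existence theorem for singular control problems with law-dependent goals in an arbitrary filtration satisfying the usual conditions. Total variations are assumed tight. Constraints need only be measurable in the noise and closed under pointwise convergence of paths with uniformly bounded variation, and the goal need only be upper semicontinuous in the corresponding sense. Controls are causally randomized and may jump on both sides of an instant. This removes the independent increments and the Meyer--Zheng semicontinuity assumed by Sidorenko (2025), whose narrower class of randomized controls, as we show, need not contain an optimizer. The main tool is a Helly selection theorem for the laws of causal controls. As applications, we obtain optimal strategies under cumulative prospect theory, with utility bounded above, in conic markets with discontinuous prices and a strictly consistent price system, and in feasible finite-fuel storage problems with jumps and state constraints.
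\end{abstract}

\noindent\textbf{Keywords:} Singular stochastic control, Helly selection theorem, Causal randomization, Transaction costs, Inventory management, Cumulative prospect theory

\noindent\textbf{MSC Classification:} 49J55, 60B10, 90B05, 91G10, 93E20

\section{Introduction}

Controls of finite variation describe the adjustment of inventories \cite{HT} and trading under proportional transaction costs \cite{KS}. When prices or demand jump, an optimal control may have to act both immediately before and immediately after the same instant. For concave criteria this is well understood; see \cite{CS,CO,CzS} for markets and \cite{BB} for irreversible investment. The compactness tool of \cite{CS} produces convex combinations of strategies that converge at every time.

Convex combinations of paths do not help under cumulative prospect theory (CPT) \cite{TK}, where the criterion is not concave and randomization can be profitable \cite{CaR}. Chau and R\'asonyi \cite{ChR17,ChR20} therefore work with weak convergence; their conic model has continuous prices. Weak convergence in the Meyer--Zheng topology \cite{MZ} is used in \cite{BDD,KSi} for concave utilities and continuous prices. This topology does not see the value of a control at a given interior time, and a cost $\int h\,dB$ is in general not semicontinuous in it when $h$ jumps.

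Our starting point is the abstract existence theorem of Sidorenko \cite[Theorems 6 and 7]{S}. It assumes that the filtration is generated by a process $Y$ with independent increments, that constraints and goal are upper semicontinuous for the Meyer--Zheng topology, and that total variations are tight. It asserts that there is an optimal c\`adl\`ag control adapted to $Y$ and one independent uniform variable $\xi$.

That assertion needs a correction. Its proof uses \cite[Lemma 29]{ChR17}, which requires the control to be independent of the future increments of $Y$ \emph{jointly with} $\xi$ and the past of $Y$, and this is not verified. Example~\ref{ex:tsirelson} shows that the conclusion can fail for a Brownian $Y$. The mechanism is Tsirelson's \cite{T,Y}; its relevance to causal couplings was observed in \cite{BL}. We therefore use causal, or compatible, randomization \cite{K,BL}, and our hypotheses refer to this wider class. We do not claim that the two classes always give the same value.

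In this class we prove considerably more than the corrected statement, which is Corollary~\ref{cor:MZ}. In Theorems~\ref{th:compact} and~\ref{th:main} the filtration is arbitrary, and controls may be optional, predictable, or anything in between, in the spirit of \cite{BB}. No continuity in the noise is needed. Above all, the Meyer--Zheng topology is replaced by \emph{convergence at every time} along sequences of bounded variation. For deterministic constraints, the resulting closedness and tightness conditions are also necessary (Proposition~\ref{pr:sharp}). Theorem~\ref{th:market} is, to our knowledge, the first existence result for CPT investors under proportional costs with general c\`adl\`ag prices.

Compactness of randomized stopping times, of laws under stable convergence, and of causal couplings on Polish spaces is known \cite{BC,JM,BL,JL}. Here, however, even a bounded set of increasing paths can be compact and not metrizable. The Skorokhod representation is then unavailable, even in Jakubowski's form \cite{J}. Radon measures on such a set are sequentially compact \cite{G}, but this does not supply a jointly measurable process, let alone a causal one. The first step of our proof combines Balder's use of the Koml\'os theorem for kernels \cite{B} with the two-stage extraction of \cite{CS}. The new part is a causal rule that assigns values to the limit at those jump times which its conditional finite-dimensional distributions cannot see. It does so in a way that preserves all pointwise closed constraints at once.

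Section~\ref{sec:general} states the general results. Sections~\ref{sec:market} and~\ref{sec:storage} treat portfolio investment and storage. The longer proofs are in Section~\ref{sec:proofs}, and two auxiliary arguments are in the Appendix.

\section{General setting}\label{sec:general}

Fix $T>0$, a complete probability space $(\Omega,\cF,P)$ and a filtration $\bbf=(\cF_t)_{t\le T}$ satisfying the usual conditions. The $\sigma$-algebra $\cF$ describes the environment and may be larger than $\cF_T$. Fix also a $\sigma$-algebra $\Lambda$ on $\Omega\times[0,T]$ between the predictable and the optional ones: $\Pred\subset\Lambda\subset\Opt$. We write $|\cdot|$ for the $\ell^1$-norm, and ``increasing'' means nondecreasing.

Let $\cV$ consist of \emph{all} functions $b:[0,T]\to\bbr^d$ of finite variation, with $b_{0-}=0$ and $b_{T+}=b_T$. Each has a unique representation
\begin{equation}\label{eq:rep}
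b_t=m'_b([0,t])+m''_b([0,t[),
\end{equation}
where $m'_b=\sum_t(b_t-b_{t-})\delta_t$ and $m''_b$ is a vector measure on $[0,T[$. The variation $\Var_tb$ on $[0,t]$ includes $|b_0|$. Let $\cB$ be the $\sigma$-algebra generated by the two measures, and let $b^{[t]}=b_{\cdot\wedge t}$. By standard facts on spaces of measures \cite{DF}, $(\cV,\cB)$ is a standard Borel space. Moreover, the Jordan decomposition, an enumeration of the jumps, and the maps $(t,b)\mapsto b_t$ and $(t,b)\mapsto b^{[t]}$ are measurable. For a law $\mu$ on $\cV$, let $\mu^{[t]}$ be the law of $b^{[t]}$ under $\mu$.

\begin{definition}
A probability kernel $\kappa$ from $(\Omega,\cF)$ to $\cV$ is \emph{causal} if, after a change on a null set, $(\omega,t)\mapsto\kappa_\omega^{[t]}$ is $\Lambda$-measurable. A \emph{control} is a random element of $\cV$, defined on an extension of $(\Omega,\cF,P)$, whose conditional law given $\cF$ is causal.
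\end{definition}

Controls with the same kernel are identified; every kernel can be realized on $\Omega\times[0,1]$. Call a filtration $\bbg\supset\bbf$ on an extension an \emph{immersed enlargement} if it satisfies the usual conditions and $P(A\mid\cF)$ is $\cF_t$-measurable for all $t$ and $A\in\cG_t$. Such a filtration carries no extra information about the environment. The filtration $\cF_t\vee\sigma(\xi)$ of \cite{S} is an example. The following link with ordinary strategies is proved in the Appendix.

\begin{proposition}\label{pr:real}
\emph{(a)} A finite variation process that is optional (predictable) for an immersed enlargement is a control for $\Lambda=\Opt$ ($\Lambda=\Pred$).

\emph{(b)} Every control is optional for some immersed enlargement.

\emph{(c)} Let $\Lambda=\Pred$, and let $B$ be a control with kernel $\kappa$. Suppose that a.s.\ all left jumps of $B$ occur in $\Delta(\omega)=\{t:\kappa_\omega(b_t\ne b_{t-})>0\}$. Then $B$ is predictable for some immersed enlargement.
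\end{proposition}

\begin{definition}
A sequence $b^n\in\cV$ \emph{H-converges} to $b$ if $\sup_n\Var_Tb^n<\infty$ and $b^n_t\to b_t$ for every $t$. The terms H-closed, H-continuous and H-u.s.c.\ refer to such sequences. A \emph{test function} is a bounded $\cF\otimes\cB$-measurable function $\Psi$ such that $\Psi(\omega,\cdot)$ is H-u.s.c.\ for almost every $\omega$. For controls, $B^n\Rightarrow B$ means that
\[
\limsup_n\E\Psi(\omega,B^n)\le\E\Psi(\omega,B)\quad\text{for every test function }\Psi .
\]
\end{definition}

Limits in this sense need not be unique. Fix a constraint $\Gamma\in\cF\otimes\cB$. A control is \emph{admissible} if $(\omega,B)\in\Gamma$ a.s., and $\cA$ is the set of admissible controls. Given $J:\cA\to[-\infty,\infty]$, we consider the problem
\begin{equation}\label{eq:problem}
\sup_{B\in\cA}J(B).
\end{equation}

\begin{assumption}\label{A1}
If $B^n\Rightarrow B$ in $\cA$, then $\limsup_nJ(B^n)\le J(B)$.
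\end{assumption}

\begin{assumption}\label{A2}
Almost every section $\{b:(\omega,b)\in\Gamma\}$ is H-closed.
\end{assumption}

\begin{assumption}\label{A3}
The family $\{\Var_TB:B\in\cA\}$ is tight.
\end{assumption}

\begin{theorem}\label{th:compact}
Every sequence of controls with tight total variations has a subsequence that converges to a control in the sense of $\Rightarrow$. Under Assumption~\ref{A2}, limits of admissible controls are admissible. In particular, $\cA$ is sequentially compact under Assumptions~\ref{A2} and~\ref{A3}.
\end{theorem}

The proof occupies Section~\ref{sec:compact}. Existence follows by the direct method.

\begin{theorem}\label{th:main}
Let $\cA\ne\varnothing$ and let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that some maximizing sequence has tight total variations, as is the case under Assumption~\ref{A3}. Then the supremum in \eqref{eq:problem} is attained.
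\end{theorem}

\begin{proof}
By Theorem~\ref{th:compact}, a subsequence of the maximizing sequence converges to some $B^\dagger\in\cA$. Assumption~\ref{A1} gives $J(B^\dagger)\ge\sup_\cA J$.
\end{proof}

The corrected theorem of \cite{S} is a special case. Below, $Y$ stands for the pair $(Y,\phi(Y))$ of that paper.

\begin{corollary}\label{cor:MZ}
Let $\Lambda=\Opt$, and let $Y$ be any $\cF$-measurable random element of a separable metric space. Give the c\`adl\`ag paths in $\cV$ the Meyer--Zheng topology, that is, convergence in the measure $\mathrm{Leb}+\delta_T$. Let $\Phi_i(y,b)$, $i\in\bbn$, be Borel functions that are u.s.c.\ in $b$. Suppose that the c\`adl\`ag controls satisfying $\Phi_i(Y,B)\ge0$ a.s.\ for all $i$ have tight total variations. Then the corresponding laws of $(Y,B)$ form a weakly sequentially compact set. If this set is nonempty, every u.s.c.\ functional on it has a maximizer.
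\end{corollary}

\begin{proof}
Write $b_+$ for the path $t\mapsto b_{t+}$. H-convergence of $b^n$ to $b$ implies Meyer--Zheng convergence of $b^n_+$ to $b_+$. Hence $\Gamma=\bigcap_i\{\Phi_i(Y,b_+)\ge0\}$ satisfies Assumption~\ref{A2}, and $\pm f(Y,b_+)$ are test functions for bounded continuous $f$. Apply Theorem~\ref{th:compact} and replace the limit $B$ by $B_+$, which is a control by Proposition~\ref{pr:real}(a),(b).
\end{proof}

\begin{proposition}\label{pr:sharp}
Let $\Gamma=\Omega\times C$ with $\varnothing\ne C\in\cB$. Every $J$ satisfying Assumption~\ref{A1} has a maximizer if and only if Assumptions~\ref{A2} and~\ref{A3} hold.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. If either assumption fails, there are distinct $b^n\in C$ which either H-converge to some $b\notin C$ or satisfy $\Var_Tb^n\to\infty$. Put $\psi(b^n)=1-1/n$, put $\psi(b)=1$ in the first case, and let $\psi=0$ elsewhere. Then $\psi$ is a test function. The supremum of $J(B)=\E\psi(B)$ over $\cA$ equals $1$ and is not attained.
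\end{proof}

We now describe the goals used in the applications. Let $\Psi:\Omega\times\cV\to[-\infty,\infty[$ be measurable and H-u.s.c.\ in $b$. Let $w_\pm:[0,1]\to[0,1]$ be continuous and increasing, with $w_\pm(0)=0$. Put
\begin{equation}\label{eq:cpt}
J(B)=\int_0^\infty w_+\big(P(\Psi(B)\ge y)\big)\,dy-\int_0^\infty w_-\big(P(\Psi(B)<-y)\big)\,dy,
\end{equation}
and suppose that
\begin{equation}\label{eq:tail}
\lim_{c\to\infty}\sup_{B\in\cA}\int_c^\infty w_+\big(P(\Psi(B)\ge y)\big)\,dy=0 .
\end{equation}
This covers CPT, Yaari's criterion, goal reaching and expected utility. Condition \eqref{eq:tail} holds if $\Psi$ is bounded above. For $w_+(p)=p$ it is the uniform integrability of $\Psi(B)^+$.

\begin{lemma}\label{le:cpt}
Under \eqref{eq:tail}, the functional \eqref{eq:cpt} satisfies Assumption~\ref{A1}.
\end{lemma}

\begin{proof}
For real $y$, the indicator of $\{\Psi\ge y\}$ is a test function. So the first integrand in \eqref{eq:cpt} is upper semicontinuous for $\Rightarrow$, and the second is lower semicontinuous. Apply Fatou's lemma to the second integral and to the part of the first over $[0,c]$. Then let $c\to\infty$.
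\end{proof}

For a c\`adl\`ag function $g$, with $g_{0-}=g_0$, we use the customary integral \cite{CzS}
\begin{equation}\label{eq:int}
\int_0^tg\,db=\int_{[0,t]}g_{s-}\,m'_b(ds)+\int_{[0,t[}g_s\,m''_b(ds).
\end{equation}
Thus a left jump is executed at the old price and a right jump at the new one.

\begin{lemma}\label{le:int}
For fixed $g$ and $t$, the integral \eqref{eq:int} is H-continuous in $b$.
\end{lemma}

\begin{proof}
It equals $b_t$ for $g=1$, and $b_t-b_{s\wedge t}$ for $g=\1_{[s,T]}$ with $s>0$. Linear combinations of these functions are uniformly dense among c\`adl\`ag functions, and the integral is bounded by $\sup|g|\Var_Tb$.
\end{proof}

\section{Portfolio investment under transaction costs}\label{sec:market}

In this section $\Lambda=\Pred$ and $\cF_0$ is trivial. Let $K\subset\bbr^d$ be a closed convex proper cone with dual $K^*$. Let $G$ be an adapted c\`adl\`ag process of $k\times d$ matrices. There are $k$ assets, and the solvency cone in physical units is $\wh K_t=G_tK$. For $x\in\wh K_0$, the position generated by $B$ is
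\[
\wh V_t=x+\int_0^tG\,dB .
\]
A control is admissible if a.s.\ $-B_0\in K$, $B_s-B_t\in K$ for all $s\le t$, and $\wh V_t\in\wh K_t$ for all $t$.

The choice $G=\operatorname{diag}(1/S)$ gives the model of \cite[Section 3]{S}, except that the price $S$ may now jump. Next take $K=\bbr^d_+$, and let the columns of $G$ be the vectors $e_i$ and $\pi^{ij}e_i-e_j$, $i\ne j$. This gives the trading rules of \cite{CS} for a c\`adl\`ag bid--ask matrix $(\pi^{ij})$.

\begin{assumption}\label{A4}
There is a c\`adl\`ag $\bbr^k$-valued local martingale $Z$ such that $H=G^\top Z$ a.s.\ satisfies $H_t,H_{t-}\in\operatorname{int}K^*$ for all $t$.
\end{assumption}

Such a $Z$ is a strictly consistent local price system. The $\varepsilon$-consistent price systems of \cite{S} are examples.

\begin{theorem}\label{th:market}
Let Assumption~\ref{A4} hold and $x\in\wh K_0$. Then $\cA\ne\varnothing$, and Assumptions~\ref{A2} and~\ref{A3} hold. Let $U:\Omega\times\bbr^k\to[-\infty,\infty[$ be measurable and u.s.c.\ in the second variable, and suppose that $\Psi=U(\omega,\wh V_T)$ satisfies \eqref{eq:tail}. Then \eqref{eq:cpt} has a maximizer in $\cA$ that is predictable for an immersed enlargement.
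\end{theorem}

The proof is in Section~\ref{sec:marketproof}. By Proposition~\ref{pr:real}(a), the maximizer is optimal among the admissible predictable strategies of all immersed enlargements.

\begin{example}[Cumulative prospect theory]
Let $G=\operatorname{diag}(1/S)$, let $\ell$ be a continuous liquidation function, and let $W$ be an $\cF$-measurable benchmark. Take $U(\omega,v)=u(\ell(S_T\odot v-W))$, where $\odot$ is the componentwise product and $u$ is continuous and bounded above. Then \eqref{eq:cpt} covers the CPT criterion of \cite[Example 4]{S}, and Theorem~\ref{th:market} applies under Assumption~\ref{A4}.
\end{example}

\section{Behavioral storage management problem}\label{sec:storage}

Here $\Lambda$ is again arbitrary. The uncontrolled storage $X$ is an $\cF$-measurable c\`adl\`ag process in $\bbr^k$. A control $L=(L^+,L^-)$ produces the storage
\[
Z=X+A_+L^+-A_-L^-,
\]
where $A_\pm$ are constant matrices. Fix $K\in\,]0,\infty]$ and a closed set $C\subset\bbr^k$. The control is admissible if a.s.\ its components are nonnegative and increasing, $|L_T|\le K$, and $Z_t\in C$ for all $t$. Its cost is
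\[
W^L=\int_{[0,T]}g(\omega,t,Z_t)\,\gamma(\omega,dt)+\int_0^Th\,dL .
\]
The function $g\ge0$ is measurable and l.s.c.\ in its last variable. The price process $h\ge0$ is $\cF$-measurable and c\`adl\`ag. The finite random measure $\gamma$ may have atoms, for instance at $T$ or at random inspection dates. Let $\zeta$ be a real $\cF$-measurable benchmark, and let $u$ be continuous and increasing, with $u(-\infty)=\inf u$.

\begin{theorem}\label{th:storage}
Suppose that $\cA\ne\varnothing$ and $\int_0^\infty w_+(P(u(\zeta)\ge y))\,dy<\infty$. Suppose also that one of the following holds:

\emph{(i)} $K<\infty$;

\emph{(ii)} $\inf_{t,i}h^i_t>0$ a.s., $u(-\infty)=-\infty$, and $w_->0$ on $]0,1]$.

\noindent Then \eqref{eq:cpt} with $\Psi=u(\zeta-W^L)$ has a maximizer in $\cA$.
\end{theorem}

\begin{proof}
The constraint is H-closed. It is measurable, since $Z_t\in C$ need only be checked at rational times, at $T$, and at the discontinuities of $L$. By Fatou's lemma and Lemma~\ref{le:int}, $\Psi$ is H-u.s.c.\ on nonnegative increasing paths; set $\Psi=-\infty$ elsewhere. Since $\Psi\le u(\zeta)$, Lemma~\ref{le:cpt} applies. Case (i) now follows from Theorem~\ref{th:main}.

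In case (ii) we may assume that the value exceeds $-\infty$. There is then a maximizing sequence $L^n$ along which the second integral in \eqref{eq:cpt} is at most some $c<\infty$. Hence $y\,w_-(P(\Psi(L^n)<-y))\le c$, and so $\sup_nP(\Psi(L^n)<-y)\to0$ as $y\to\infty$. Thus the $W^{L^n}$ are tight. So are the variables $|L^n_T|\le W^{L^n}/\inf_{t,i}h^i_t$, and Theorem~\ref{th:main} applies again.
\end{proof}

Two examples show why both extensions of the class of controls are needed.

\begin{example}[A double jump]
Take one good, $T=2$, $K=3$, $A_+=1$, $A_-=0$, $X=-2\cdot\1_{[1,2]}$ and $C=[-1,\infty[$. Let $g=2|z|$ and $\gamma=\mathrm{Leb}$. The price of $L^+$ is $2$ before time $1$ and $1$ from then on; the price of $L^-$ is $1$. Admissibility forces $L^+_1\ge1$, and
\[
W^L=L^-_2+L^+_1+L^+_2+2\int_0^1L^+_t\,dt+2\int_1^2|L^+_t-2|\,dt\ \ge\ 3 .
\]
Equality holds only for $L^-=0$ and $L^+=\1_{\{1\}}+2\cdot\1_{]1,2]}$. C\`adl\`ag controls approach the value $3$ but do not attain it.
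\end{example}

\begin{example}[One initial random variable does not suffice]\label{ex:tsirelson}
Let $\bbf$ be generated by a Brownian motion $Y$, and let $\cG_t=\cF_t\vee\sigma(\xi)$ with $\xi$ independent of $Y$. Put $t_n=2^{-n}T$ and $\epsilon_n=\operatorname{sign}(Y_{t_{n+1}}-Y_{t_{n+2}})$. For $n\ge1$, let $\psi_n$ be the tent function on $[t_{n+1},t_{n-1}]$ with peak $2^{-n}$ at $t_n$. Let $\alpha_1$ and $\alpha_2$ be the sums of the $\psi_n$ over odd and even $n$, respectively. Their variations add up to $2$. Take
\[
X=\Big(0,0,\sum_n\epsilon_n\psi_n\psi_{n+1}\Big),\qquad
g(t,z)=1\wedge\Big(\sum_{i=1,2}\big||z^i|-\alpha_i(t)\big|+|z^1z^2-z^3|\Big).
\]
Let $A_\pm$ embed $\bbr^2$ as the first two coordinates of $\bbr^3$. Put $K=2$, $C=\bbr^3$, $h=0$ and $\gamma=\mathrm{Leb}$. Consider minimizing $\E W^L$ over c\`adl\`ag $\bbg$-adapted admissible controls. The hypotheses of \cite[Theorem 7]{S} hold, because the admissible paths form a Meyer--Zheng compact set and the cost is bounded and continuous.

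For signs $x_n$, let $Z^1$ and $Z^2$ be the sums of $x_n\psi_n$ over odd and even $n$. The choice $x_n=1$ for $n\ge m$ and $x_n=\epsilon_nx_{n+1}$ for $n<m$ is adapted and costs at most $t_m$. So the infimum is $0$.

Suppose it is attained. Then $|Z^i|=\alpha_i$ on $[0,T[$, which uses all the fuel, so $Z^i$ cannot change sign inside a tent. We obtain $\cG_{t_n}$-measurable signs $x_n$ with $x_n=\epsilon_nx_{n+1}$. Let $\mathcal H_n=\sigma(\xi,\,Y_t-Y_{t_{n+1}}:t\ge t_{n+1})$, and write
\[
x_1=(\epsilon_1\cdots\epsilon_{n-1})\,\epsilon_n\,(\epsilon_{n+1}x_{n+2}).
\]
The outer factors are $\mathcal H_n\vee\cG_{t_{n+2}}$-measurable, and $\epsilon_n$ is symmetric and independent of this $\sigma$-algebra. Hence $\E[x_1\mid\mathcal H_n]=0$. Since $\mathcal H_n$ increases to $\sigma(\xi,Y)$, we get $x_1=0$, a contradiction. Thus Theorems 6, 7 and 25 of \cite{S} fail as stated, whereas Theorem~\ref{th:storage} gives a causal control of zero cost.
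\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:compact}}\label{sec:compact}

Under Assumption~\ref{A2}, $\1_\Gamma$ is a test function, so limits of admissible controls are admissible. It remains to prove the first assertion.

The difficulty can be seen on increasing paths with values in $\{0,1,2\}$, under the H-closed constraint that $b_t+b_{T-t}=2$ for all $t$. Suppose the jumps occur at $\tau$ and $T-\tau$, where $\tau$ is uniform on $]0,T/2[$ and independent of $\cF$. The conditional finite-dimensional distributions say nothing about the values at the jumps. Yet neither the left-continuous nor the right-continuous version is admissible.

Let $\bbh$ be the set of increasing paths $[0,T]\to\bbr^{2d}_+$, with the topology of pointwise convergence. The Jordan decomposition $\cV\to\bbh$ and the difference map $\bbh\to\cV$ are measurable and commute with stopping. The latter takes convergent sequences to H-convergent ones. We may therefore assume that the kernels $\kappa^n$ of the controls $B^n$ are carried by $\bbh$, and look for a limit in $\bbh$.

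Put $Q=(\mathbb Q\cap[0,T])\cup\{T\}$. By monotonicity, the coordinates in $Q$ and at the discontinuities of $b$ give a base of neighborhoods of $b$. So $\bbh$ is first countable, and its sequentially closed subsets are closed.

We use the following consequence of the Koml\'os theorem \cite{Ko}, obtained by a diagonal argument over a countable dense set of continuous functions \cite{B}.
\begin{itemize}
\item[(K)] For any sequence of probability kernels from a probability space to a compact metric space, there are a subsequence and a kernel $\lambda$ such that the Ces\`aro means of every further subsequence converge weakly to $\lambda$ a.s.
\end{itemize}

\medskip\noindent\emph{Step 1: finite-dimensional distributions.}
Apply (K) to the laws of $(b_q)_{q\in Q}$ under $\kappa^n_\omega$, with coordinates in $[0,\infty]$. By tightness, the limit $\lambda_\omega$ is a.s.\ carried by finite increasing families $(y_q)$. The variables $a_q=\int\arctan|y_q|\,d\lambda_\omega$ are $\cF_q$-measurable and increase in $q$. Their right limits form an adapted c\`adl\`ag process. Choose stopping times $\rho_k\le T$ that include the constants in $Q$ and exhaust the jumps of this process. Put $D(\omega)=\{\rho_k(\omega):k\in\bbn\}$.

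Apply (K) again, along the subsequence already chosen, to the laws of $(b_{\rho_k(\omega)})_k$. The limit is carried by bounded sequences $y$ such that $y_k\le y_l$ whenever $\rho_k\le\rho_l$. Define, coordinatewise,
\[
R(r,y)_t=\sup\{y_k:r_k\le t\},\qquad \sup\varnothing=0 .
\]
This path has left jumps only at the points $r_k$, so $R$ is measurable. Let $\mu_\omega$ be the image of the limit under $R(\rho(\omega),\cdot)$. By the choice of $D$, for almost every $\omega$:
\begin{itemize}
\item[(P1)] $\mu_\omega$-almost every path is left-continuous at all points outside $D(\omega)$, and $\mu_\omega(b_{t+}\ne b_t)=0$ for each $t\notin D(\omega)$.
\end{itemize}
For $t\notin D(\omega)$ and $q<t<q'$ in $Q$, we have $|b_t-b_q|\le|b_{q'}-b_q|$. The right side tends to $0$ $\mu_\omega$-a.s.\ as $q,q'\to t$. Convergence at the times in $D(\omega)$ therefore extends to all times:
\begin{itemize}
\item[(P2)] for every further subsequence and almost every $\omega$, all finite-dimensional distributions of the Ces\`aro means $\bar\kappa^n_\omega$ converge to those of $\mu_\omega$.
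\end{itemize}

The kernel $\mu$ is causal. Indeed, the processes $\rho_k\wedge t$ are predictable. So the law of $(b_{\rho_k\wedge t})_k$ under $\kappa^n_\omega$ is $\Lambda$-measurable in $(\omega,t)$, and by (P2) the same is true under $\mu_\omega$. Since $T\in D(\omega)$, we have $\mu_\omega$-a.s.
\[
b^{[t]}=R\big((\rho_k\wedge t)_k,(b_{\rho_k\wedge t})_k\big).
\]

\medskip\noindent\emph{Step 2: a causal choice of values at the large jumps.}
For $s\in\{-1,1\}^p$, put
\[
O_s=\{(x,y)\in[0,T]^p\times[0,T]^p:\ s_i(y_i-x_i)>0\text{ for all }i\}.
\]
Call a finite measure $\lambda$ on $[0,T]^p$ \emph{$s$-flat} if $(\lambda\otimes\lambda)(O_s)=0$. Lemma~\ref{le:flat} assigns to each subprobability $\nu$ a set $N_s(\nu)$, jointly Borel in $\nu$ and the point, such that:
\begin{itemize}
\item[(N1)] $N_s(\nu)$ is a countable union of Borel sets on each of which $\nu$ is $s$-flat;
\item[(N2)] every $s$-flat measure $\lambda\le\nu$ is carried by $N_s(\nu)$.
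\end{itemize}
A restriction of a flat measure is flat. So these properties imply, for every Borel set $E$,
\begin{equation}\label{eq:local}
N_s(\nu|_E)=N_s(\nu)\quad\nu\text{-a.e.\ on }E .
\end{equation}
For $p=0$ the cube is a point, only the zero measure is flat, and we take $N_\varnothing=\varnothing$.

Let $\mu$ be any law on $\bbh$, and let $j\in\bbn$. Call $t$ \emph{free} if $\mu(b_{t+}\ne b_t)=0$. Let $\tau_1(b)<\tau_2(b)<\cdots$ be the finitely many free times at which $|b_{t+}-b_t|>1/j$, and put $\tau_p=\infty$ once they are exhausted. Write $\tau^p=(\tau_1,\dots,\tau_p)$ and $\tau_0=0$. Let $\nu_p$ be the image of $\mu|_{\{\tau_p<\infty\}}$ under $\tau^p$. Its one-dimensional marginals have no atoms.

Define signs $s_p=s_p(b)$ recursively on $\{\tau_p<\infty\}$:
\[
s_p=1\ \text{ if }\ \tau^p\notin N_{(s_1,\dots,s_{p-1},1)}(\nu_p),\qquad s_p=-1\ \text{ otherwise}.
\]
We claim that
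\begin{equation}\label{eq:good}
\tau^p\notin N_{(s_1,\dots,s_p)}(\nu_p)\quad\mu\text{-a.s.\ on }\{\tau_p<\infty\}.
\end{equation}
This is trivial for $p=0$. Let $p\ge1$ and $s\in\{-1,1\}^{p-1}$. Take sets $E^\pm$ on which $\nu_p$ is $(s,\pm1)$-flat, and let $\lambda$ be the projection of $\nu_p|_{E^+\cap E^-}$ onto the first $p-1$ coordinates. Ties in the last coordinate are $\nu_p\otimes\nu_p$-null, so $\lambda$ is $s$-flat. Also $\lambda\le\nu_{p-1}$. By (N1) and (N2), it follows that a.s.
\[
\tau^p\in N_{(s,1)}(\nu_p)\cap N_{(s,-1)}(\nu_p)\quad\text{implies}\quad\tau^{p-1}\in N_s(\nu_{p-1}).
\]
This proves \eqref{eq:good} by induction.

Let $\Theta_j(\mu,b)\in\bbh$ be obtained from $b$ by replacing $b_{\tau_p}$ with $b_{\tau_p+}$ whenever $s_p=-1$. It is jointly measurable in $(\mu,b)$. For every $\mu$ and $t$,
\begin{equation}\label{eq:commute}
\Theta_j(\mu,b)^{[t]}=\Theta_j(\mu^{[t]},b^{[t]})\quad\text{for }\mu\text{-almost every }b.
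\end{equation}
To see this, note that the construction for $(\mu^{[t]},b^{[t]})$ uses exactly the times $\tau_p(b)<t$ and the measures $\nu_p|_{\{x_p<t\}}$. By \eqref{eq:local} it yields the same signs a.s. Finally, a.s.\ no $\tau_p$ equals $t$.

Let $\mu^j_\omega$ be the image of $\mu_\omega$ under $\Theta_j(\mu_\omega,\cdot)$. By \eqref{eq:commute}, $(\mu^j_\omega)^{[t]}$ is a measurable function of $\mu_\omega^{[t]}$. Hence $\mu^j$ is causal.

\medskip\noindent\emph{Step 3: a support property.}
Fix $\omega$ satisfying (P1), and write $\mu=\mu_\omega$ and $D=D(\omega)$. Let $A\subset\bbh$ be measurable and $j\in\bbn$. We show that $\mu$-almost every $b\in A$ satisfies
\begin{equation}\label{eq:support}
\mu\Big(y\in A:\ \max_{t\in I}|y_t-\Theta_j(\mu,b)_t|\le2/j\Big)>0\quad\text{for \emph{all} finite }I\subset[0,T].
\end{equation}
We may assume that $A\subset\{\tau_p<\infty=\tau_{p+1}\}$ for some $p\ge0$.

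First let $A'\subset A$ be measurable, and let $\lambda$ be the image of $\mu|_{A'}$ under $\tau^p$. For each $s$, the restriction of $\lambda$ to $\{x:\lambda(y:(x,y)\in O_s)=0\}$ is $s$-flat. By (N2) it is carried by $N_s(\nu_p)$. So \eqref{eq:good} shows that, for almost every $b\in A'$,
\begin{equation}\label{eq:side}
\mu\big(y\in A':\ s_i(b)(\tau_i(y)-\tau_i(b))>0\text{ for all }i\le p\big)>0 .
\end{equation}

The map
\[
\chi(y)=\big((y_t)_{t\in D},\ (y_{\tau_i(y)},y_{\tau_i(y)+})_{i\le p}\big)
\]
takes values in a product space with a countable base. After discarding a null set of paths $b$, we have \eqref{eq:side} with $A'=A\cap\chi^{-1}(V)$ for every basic neighborhood $V$ of $\chi(b)$. We may also assume that $b$ is left-continuous outside $D$. Since $D$ is countable, we may further assume that no $\tau_i(b)$ belongs to $D$.

Fix such a path $b$ and a finite set $I$. We check that, for $V$ small enough, every $y$ in the set in \eqref{eq:side} belongs to the set in \eqref{eq:support}. For $t\in I\cap D$ this is immediate. For $t\in I\setminus D$, choose $q<t<q'$ in $D$ with $b_q$ close to $b_{t-}=b_t$ and $b_{q'}$ close to $b_{t+}$. There are three cases.
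\begin{itemize}
\item The time $t$ is none of the $\tau_i(b)$. It is free by (P1), so $|b_{t+}-b_t|\le1/j$. We use $y_q\le y_t\le y_{q'}$.
\item We have $t=\tau_i(b)$ and $s_i(b)=1$. Then $t<\tau_i(y)$, so $y_q\le y_t\le y_{\tau_i(y)}$. Both bounds are close to $b_t=\Theta_j(\mu,b)_t$.
\item We have $t=\tau_i(b)$ and $s_i(b)=-1$. Then $\tau_i(y)<t$, so $y_{\tau_i(y)+}\le y_t\le y_{q'}$. Both bounds are close to $b_{t+}=\Theta_j(\mu,b)_t$.
\end{itemize}
Only finitely many coordinates of $\chi$ are involved, and \eqref{eq:support} follows.

\medskip\noindent\emph{Step 4: the limit control.}
Enumerate the right-jump times of $b$ measurably. For $e\in\{0,1\}^\bbn$, let $b^e$ be obtained by replacing $b_t$ with $b_{t+}$ at the $i$th such time whenever $e_i=1$. The jumps are summable, so $m'_{b^e}$ and $m''_{b^e}$ depend continuously on $e$ in total variation. Write $\Theta_j(\mu_\omega,b)=b^{e^j}$ with $e^j=e^j(\omega,b)$ measurable.

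Apply (K) to the Dirac kernels $\delta_{e^j}$ on the probability space $(\Omega\times\bbh,\,P(d\omega)\mu_\omega(db))$. The limit $\pi_{\omega,b}$ is a.s.\ carried by the cluster points of $(e^j)_j$. Let $\kappa_\omega$ be the law of $b^e$ under $\mu_\omega(db)\pi_{\omega,b}(de)$.

Let $f$ be a bounded continuous function of finitely many values of the measures in \eqref{eq:rep}. Then $e\mapsto f((b^e)^{[t]})$ is continuous. So, for $\omega$ outside one null set and for all $t$, the integral $\int f\,d\kappa^{[t]}_\omega$ is the limit of the Ces\`aro means of $\int f\,d(\mu^j_\omega)^{[t]}$ along the chosen subsequence. By Step 2 and the monotone class theorem, $\kappa$ is causal. Let $B$ be the corresponding control.

Almost every $b^e$ is a uniform limit of a subsequence of the paths $\Theta_j(\mu_\omega,b)$. Hence \eqref{eq:support} gives, for almost every $\omega$:
\begin{itemize}
\item[(P3)] if $A$ is measurable, then for $\mu_\omega(db)\pi_{\omega,b}(de)$-almost every $(b,e)$ with $b\in A$, every finite-dimensional open neighborhood $O$ of $b^e$ satisfies $\mu_\omega(A\cap O)>0$.
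\end{itemize}

\medskip\noindent\emph{Step 5: convergence.}
Let $\Psi$ be a test function. Within the subsequence of Step 1, choose a further one along which $\E\Psi(B^n)$ tends to its upper limit. Let $\bar\kappa^n$ be its Ces\`aro means. Fix $\omega$ satisfying (P2) and (P3), and drop it from the notation.

Let $F\subset\bbh$ be closed and measurable. For a finite set $I$, let $F_I$ consist of the paths whose restriction to $I$ lies in the closure of $\{y|_I:y\in F\}$. These sets contain $F$ and decrease as $I$ grows. By (P2) and the portmanteau theorem in finite dimensions,
\[
\limsup_n\bar\kappa^n(F)\le\inf_I\mu(F_I).
\]
Choose increasing finite sets $I_l$ along which the infimum is approached, and put $A=\bigcap_lF_{I_l}$. Then $\mu(A)$ equals the infimum. Considering the sets $I_l\cup I$, we see that $\mu(A\setminus F_I)=0$ for every finite $I$.

A path outside $F$ has a finite-dimensional open neighborhood $O$, based on some $I$, that misses $F$. Then $O$ misses $F_I$, so $\mu(A\cap O)=0$. By (P3), therefore, $b^e\in F$ for almost every $(b,e)$ with $b\in A$. This gives
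\[
\limsup_n\bar\kappa^n(F)\le\mu(A)\le\kappa(F).
\]
Apply this to the sets $F=\{\Psi(\omega,\cdot)\ge c\}$, and integrate in $c$ and $\omega$ using Fatou's lemma. The Ces\`aro means of $\E\Psi(B^n)$ have the same limit as the sequence itself, so this limit is at most $\E\Psi(B)$. Neither $B$ nor the subsequence of Step 1 depends on $\Psi$. Hence $B^n\Rightarrow B$ along that subsequence. \qed

\subsection{Proof of Theorem~\ref{th:market}}\label{sec:marketproof}

Discard the exceptional null set in Assumption~\ref{A4}. The closure of the range of $H$ is a compact subset of $\operatorname{int}K^*$. So there is an $\cF$-measurable $\eta>0$ such that
\begin{equation}\label{eq:eta}
Z_t\cdot G_tv=H_t\cdot v\ge\eta|v|\qquad\text{for all }t\le T,\ v\in K .
\end{equation}

\emph{The constraint.} By \eqref{eq:eta}, a sequence $v_n\in K$ is bounded whenever $G_{t_n}v_n$ is bounded. Thus $\wh K_t$ is closed. More generally, if $G_{t_n}\to G_t$, then limits of points of $\wh K_{t_n}$ belong to $\wh K_t$. Solvency therefore need only be checked on $Q$ and at the discontinuities of $B$, so $\Gamma$ is measurable. Lemma~\ref{le:int} gives Assumption~\ref{A2}. If $x=G_0v$ with $v\in K$, the constant control $-v$ is admissible.

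\emph{Tightness.} We adapt the usual supermartingale estimate \cite{CS,KS} by averaging out the randomization. Let $B\in\cA$ and $c>0$. The measures $-m'_B$ and $-m''_B$ are $K$-valued, so $-\int_0^tH\,dB\ge\eta\Var_tB$. Put
\[
X_t=\wh V_t\1_{\{\Var_tB\le c\}},\qquad A_t=-\int_0^tZ\,d(X-x).
\]
The set $\{t:\Var_tB\le c\}$ has the form $[0,\theta[$ or $[0,\theta]$, and on it $A_t=-\int_0^tH\,dB$. The jump of $X$ to zero adds $Z_{\theta-}\cdot\wh V_{\theta-}$ or $Z_\theta\cdot\wh V_\theta$ to $A$, where $\wh V_{0-}=x$. Both are nonnegative by solvency. Hence $A\ge0$, and $A_T\ge\eta\Var_TB$ on $\{\Var_TB\le c\}$.

Let $\bar X$ and $\bar A$ be the averages of $X$ and $A$ with respect to the kernel of $B$. By \eqref{eq:int}, $X_t$ is a $\Pred\otimes\cB$-measurable function of $(\omega,t,B^{[t]})$, so $\bar X$ is predictable. It is locally bounded, because $|X_t|\le|x|+c\sup_{s\le t}\|G_{s-}\|$. The variation of $X$ is bounded by an $\cF$-measurable variable. So $\bar X$ has finite variation, and approximating $Z$ uniformly by step functions gives $\bar A_t=-\int_0^tZ\,d(\bar X-x)$.

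Integration by parts \cite[Proposition I.4.49]{JS}, applied to each of the two terms in \eqref{eq:rep}, yields
\[
Z_t\cdot\bar X_t+\bar A_t=Z_0\cdot x+\int_{]0,t]}\bar X_s\,dZ_s .
\]
Both terms on the left are nonnegative, so the local martingale on the right is a supermartingale. Thus $\E A_T=\E\bar A_T\le Z_0\cdot x$. Letting $c\to\infty$ gives $\E[\eta\Var_TB]\le Z_0\cdot x$ for all $B\in\cA$, which proves Assumption~\ref{A3}.

\emph{A predictable maximizer.} Lemma~\ref{le:cpt} and Theorem~\ref{th:main} give a maximizer $B$. With $\Delta$ as in Proposition~\ref{pr:real}(c), put $B'_t=B_t$ for $t\in\Delta(\omega)$ and $B'_t=B_{t-}$ otherwise. The path $(B')^{[t]}$ is a measurable function of $(t,\kappa^{[t]},B^{[t]})$, so $B'$ is a control. It is still $K$-decreasing.

Almost surely, no change is made at $0$, at $T$, or at the countably many jump times of $G$. At the remaining times the change only moves atoms from $m'_B$ to $m''_B$, at continuity points of $G$. So the position is unchanged, except that it becomes $\wh V_{t-}$ at a modified time $t$. There $\wh V_{t-}\in\wh K_t$ by the first part of the proof. Thus $B'$ is admissible and has the same terminal position as $B$. Proposition~\ref{pr:real}(c) applies to $B'$. \qed

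\appendix
\section{Appendix}

\subsection{The flat part of a measure}

\begin{lemma}\label{le:flat}
For $s\in\{-1,1\}^p$ and subprobabilities $\nu$ on $[0,T]^p$, there are sets $N_s(\nu)$ satisfying \emph{(N1)} and \emph{(N2)} such that $\{(\nu,x):x\in N_s(\nu)\}$ is Borel.
\end{lemma}

\begin{proof}
The subprobabilities form a compact metrizable space under weak convergence. Since $O_s$ is open, the set of pairs $(\nu,\lambda)$ with $\lambda\le\nu$ and $\lambda$ $s$-flat is closed. Each of its sections contains $\lambda=0$. By the Castaing representation \cite[Chapter III]{CV}, there are Borel maps $\lambda_i(\nu)$, $i\in\bbn$, whose values are dense in the section at $\nu$. Choose jointly Borel densities $f_i(\nu,\cdot)=d\lambda_i(\nu)/d\nu$, and put
\[
N_s(\nu)=\bigcup_i\{f_i(\nu,\cdot)>0\}.
\]
The restriction of $\nu$ to $\{f_i>0\}$ is equivalent to $\lambda_i(\nu)$, which gives (N1). The inequality $\lambda_i(\nu)\le\nu|_{N_s(\nu)}$ passes to weak limits, which gives (N2).
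\end{proof}

\subsection{Proof of Proposition~\ref{pr:real}}

We use the fact that an optional (predictable) set with countable sections is a countable disjoint union of graphs of stopping times (predictable times) \cite[Chapter IV]{DM}.

(a) By this fact, the sum of the left jumps of $B$ is $\bbg$-optional ($\bbg$-predictable). Hence so is $f(B^{[t]})$ for bounded measurable $f$. Its optional projection onto the constant filtration $\cF$ is $\int f\,d\kappa^{[t]}$.

For a $\bbg$-stopping time $\sigma$, the projection of $\1_{\{\sigma\le t\}}$ is $P(\sigma\le t\mid\cF)$, which is c\`adl\`ag and $\bbf$-adapted. For $A\in\cG_s$, the projection of $\1_A\1_{]s,T]}$ is $P(A\mid\cF)\1_{]s,T]}$, which is $\bbf$-predictable. The same holds for $\1_A\1_{\{0\}}$ with $A\in\cG_0$. The monotone class theorem completes the proof.

(b) Take the usual augmentation of $\cF_t\vee\sigma(B^{[t]})$. It is an immersed enlargement, by causality and the right-continuity of $\bbf$. By \eqref{eq:rep}, $B$ is the sum of a c\`adl\`ag adapted process and a left-continuous adapted process.

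(c) The set $\Delta$ is predictable and has countable sections. Write it as a disjoint union of graphs of predictable times $\sigma_k$. On $\{\sigma_k\le T\}$, the law $\kappa^{[\sigma_k]}$ is $\cF_{\sigma_k-}$-measurable, where $\cF_{0-}=\cF_0$. Let $B^{(k)}$ equal $B$ before $\sigma_k$ and $B_{\sigma_k-}$ from $\sigma_k$ on.

Identify $\bbr^d$ with $\bbr$ by a Borel isomorphism. Let $F_k$ be the conditional distribution function of $B_{\sigma_k}$ given $\cF$ and $B^{(k)}$, and let $F_k^-$ be its left-continuous version. Since $F_k$ is obtained by disintegrating $\kappa^{[\sigma_k]}$, it can be chosen $\cF_{\sigma_k-}\vee\sigma(B^{(k)})$-measurable. Take independent uniform variables $\xi_k$, independent of $\cF$ and $B$, and form the distributional transforms \cite{R}
\[
\vartheta_k=(1-\xi_k)F_k^-(B_{\sigma_k})+\xi_kF_k(B_{\sigma_k}),
\]
with $\vartheta_k=\xi_k$ if $\sigma_k=\infty$. Then $B_{\sigma_k}=F_k^{-1}(\vartheta_k)$ a.s.\ on $\{\sigma_k\le T\}$. Given $\cF$, the variable $\vartheta_k$ is uniform and independent of $(B^{(k)},(\xi_l)_{l\ne k})$.

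Fix $t$ and condition on $\cF$. The $\vartheta_k$ with $\sigma_k>t$ are independent and uniform. They are also independent of $B^{[t]}$ together with the $\vartheta_l$ for which $\sigma_l\le t$. To see this, order finitely many of them by $\sigma_k$ and repeatedly remove the last. Each $\vartheta_l$ with $\sigma_l\le t$ is an $\cF_t$-measurable function of $(B^{[t]},\xi_l)$. Thus the conditional law of $(B^{[t]},(\vartheta_k)_k)$ given $\cF$ is $\cF_t$-measurable.

It follows that the usual augmentation $\bbg$ of $\cF_t\vee\sigma(B^{[t]},\vartheta_k:k\in\bbn)$ is an immersed enlargement. Each $B_{\sigma_k}$ is $\cG_{\sigma_k-}$-measurable, and $B=B_-$ off the graphs of the $\sigma_k$. Hence $B$ is $\bbg$-predictable. \qed

\end{document}
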